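# Information Re-Use and the Width Needed to Represent the XX and Haldane–Shastry Ground States

Claude

*Autonomous unpublished manuscript*

Deep recurrent and overlapping convolutional networks re-use intermediate results, which lets them reach large Schmidt ranks with few channels. This has been taken as evidence that they suit critical quantum systems. We determine how far that conclusion can be carried for a one-parameter family of Jastrow states on a ring of $N$ spins, which includes the ground states of the XX and Haldane–Shastry chains. Our networks are arithmetic circuits that read the spins in the standard basis and in lattice order, compute in exact arithmetic, and have weights that may depend on $N$. We construct a two-layer recurrent circuit with weights shared across sites and $O(\log^2N)$ channels whose fidelity tends to one. For the XX chain, a single layer needs $N^{\Omega(1)}$ channels. The construction is optimal up to a constant factor at every fixed depth: below a constant multiple of $\log^2N$ channels, the fidelity is at most $\exp(-N^{\Omega(1)})$, even with complex, site-dependent weights. For overlapping convolutional circuits with fixed kernel size, pooling at every scale, and $O(\log N)$ further layers after the last pooling, the optimal width is $\Theta(\log N)$. Re-use thus yields an exponential saving on a physical ground state, but not the bounded width that entanglement counting suggests.

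*Introduction.–* A variational wave-function is usually judged first by the entanglement it can support. For Matrix Product States (MPS) this test is close to decisive, since the Schmidt spectra of a state control the bond dimension needed to approximate it [1]. Critical chains violate the area law by a logarithm and call for polynomially large bond dimensions, which motivated richer Tensor Networks (TNs) such as MERA [2].

Neural networks offer another route [3, 4]. Levine, Sharir, Cohen and Shashua [5], building on [6, 7], identified the re-use of information as the feature that separates deep networks from TNs. They showed that adding a second layer to a Recurrent Arithmetic Circuit (RAC), or overlapping the windows of a Convolutional Arithmetic Circuit (ConvAC), raises the attainable Schmidt rank. A two-layer RAC with two channels already reaches rank $N/2+1$ across the middle of a chain. The logarithm of this rank exceeds the entropy $\frac13\log N+O(1)$ of the XX ground state [8]. However, a network may support a state's entanglement without being able to represent the state.

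Later work has not closed this gap. The entanglement bounds of [9, 10] allow logarithmic entanglement with a bounded number of non-linearities or latent variables. The memory bounds of [11, 12] count bits or assume a Lipschitz read-out, so they do not constrain unrestricted real hidden states. On the constructive side, Jastrow states have exact Restricted Boltzmann Machine representations with $O(N^2)$ [13] or $O(N)$ [14] hidden units, and neural networks can simulate an MPS at a cost polynomial in its bond dimension [15].

In this paper, we prove matching upper and lower bounds on the width that these architectures need for a standard family of many-body states. For the XX ground state and any fixed fidelity in $(0,1)$, the picture is as follows.

| Architecture | Required width |
|---|---|
| One-layer RAC or non-overlapping ConvAC | $N^{\Omega(1)}$ (known) |
| RAC of any fixed depth $L\ge2$ | $\Theta(\log^2N)$ |
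| Overlapping ConvAC with pooling, kernel size 3, and depth $C\log N$ for a large constant $C$ | $\Theta(\log N)$ |

The last two rows hold for the whole family, including the interacting Haldane–Shastry chain.

*Jastrow states and arithmetic circuits.–* Let $N$ be a multiple of 4, and let $s\in\{\pm1\}^N$ be a spin configuration on a ring. Its *heights* are $H_t=s_1+\dots+s_t$, and it is *neutral* if $H_N=0$. For $\alpha>0$, set $\beta=\alpha/4$ and define the unit vector

$$\psi_\alpha(s)\propto \mathbf 1[H_N=0]\,\exp\Big(-\beta\sum_{i<j}G(j-i)s_is_j\Big),\qquad G(d)=-\log\Big|2\sin\frac{\pi d}N\Big|. \tag{1}$$

Equivalently, on neutral configurations $\psi_\alpha\propto\prod|z_i-z_j|^\alpha$, where $z_j=e^{2\pi \mathrm ij/N}$ and the product runs over pairs of up spins. Up to a sign convention, this is the family of Cirac and Sierra [16]. The state $\psi_1$ is the ground state of the XX Hamiltonian $-\sum_j(\sigma^x_j\sigma^x_{j+1}+\sigma^y_j\sigma^y_{j+1})$. The state $\psi_2$, multiplied by the sign $\prod_{j\text{ odd}}s_j$, is the Haldane–Shastry ground state [17]. Our theorems hold with or without this sign.

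A network receives the one-hot encodings of the spins and outputs an amplitude $\phi(s)$. For $\phi\ne0$, its fidelity is $\mathcal F=|\langle\psi_\alpha|\phi\rangle|^2/\langle\phi|\phi\rangle$.

An RAC of depth $L$ and width $R$ computes

$$\mathbf h^l_t=\big(W^{\mathrm H,l}\mathbf h^l_{t-1}\big)\odot\big(W^{\mathrm I,l}\mathbf h^{l-1}_t\big),\qquad \phi(s)=W^{\mathrm O}\mathbf h^L_N. \tag{2}$$

Here $\odot$ is the entrywise product and $\mathbf h^0_t$ encodes $s_t$. For $1\le l\le L$, the vectors $\mathbf h^l_t$ have $R$ entries, and the initial states $\mathbf h^l_0$ are parameters.

For ConvACs we take $N$ to be a power of two and use the layers of the journal version of [5], with periodic boundaries. A convolution layer of kernel size $K$ and a pooling layer act on a ring of vectors, called units, by

$$\mathbf v'_j=\bigodot_{i=0}^{K-1}W^{(i)}\mathbf v_{j+i},\qquad\qquad \mathbf v'_j=W\mathbf v_{2j-1}\odot W'\mathbf v_{2j}, \tag{3}$$

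respectively. Each layer has its own matrices. The two kinds of layer alternate until one unit remains. We allow further convolution layers on that unit, which play the part of the final dense layers of a standard network. A linear read-out follows. The width $r$ is the largest dimension of a unit, and the depth $\Lambda$ is the total number of layers.

When $L=1$ or $K=1$, nothing is re-used. The network is then an MPS or a Tree TN, and its width bounds its Schmidt rank between the two halves of the ring. The following standard fact [18] shows that this width must be polynomial.

**Claim 1** *(proof in supplementary material) A state with Schmidt rank $\chi$ between the two halves of the ring has fidelity at most $\chi\,(N/2)^{-1/\pi^2}$ with $\psi_1$.*

Below, $c$, $C$ and the constants implicit in $O(\cdot)$ are positive and may depend on $\alpha$ and $K$. We always assume that $N$ is sufficiently large in terms of these parameters.

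*Width of deep recurrent networks.–* One additional layer reduces the width exponentially.

**Theorem 1** *(proof in supplementary material) For every $\alpha>0$ there is an RAC of depth 2 and width $R\le C\log^2N$, with real weights shared across all sites, whose fidelity with $\psi_\alpha$ is at least $1-C/\log^2N$.*

The network has $O(\log^4N)$ parameters. One ingredient is familiar: a power law can be approximated by a short sum of exponentials [19], a fact also used for matrix product operators [20] and linear recurrent models [21]. This lets a first layer compute the *logarithm* of the amplitude. The difficulty is to exponentiate it, since Eq. (2) has no activation function, performs one multiplication per channel per step, and stops at the last spin.

We split the interaction at a range $\ell$ of order $\log^2N$. The short-range factor can be computed exactly with $O(\ell)$ channels. Using reflection positivity [22], we show that the heights are typically $O(\log N)$, and the network discards all other configurations. On those that remain, the long-range energy per site is a small constant, so the second layer can exponentiate it as fast as it accumulates.

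No fixed number of additional layers improves the order of the width.

**Theorem 2** *(proof in supplementary material) Let $\alpha>0$. Every RAC of depth $L$ and width $R$ with*

$$L^2R\le c\log^2N$$

*has fidelity at most $\exp(-N^c)$ with $\psi_\alpha$. The weights may be arbitrary complex numbers and may vary from site to site.*

In particular, a non-vanishing fidelity requires $LR=\Omega(\log N)$ hidden channels in total, whatever the depth.

Entanglement across a single cut does not detect this requirement, because errors at different cuts accumulate. A constant global fidelity forces inverse-polynomial accuracy near some cut. At that accuracy, each of $\Omega(\log N)$ length scales couples $\Omega(\log N)$ collective variables across the cut. Exact arithmetic would allow all of them to be packed into one number. The proof shows that the rest of the network has too low a polynomial degree to unpack them.

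*Width of overlapping convolutional networks.–* A recurrent network carries all length scales in one hidden state. An overlapping network with pooling can assign each scale to its own layer, and this saves exactly one logarithm.

**Theorem 3** *(proof in supplementary material) Let $\alpha>0$, let $N$ be a power of two, and consider ConvACs as in Eq. (3), with layers allowed after the last pooling.*

*(a) There is a ConvAC with real shared weights, kernel size $K=3$, width $r\le C\log N$ and depth $\Lambda\le C\log N$, whose fidelity with $\psi_\alpha$ is at least $1-CN^{-4}$.*

*(b) For each fixed $K$, every ConvAC with $r\Lambda\le c\log^2N$ has fidelity at most $\exp(-N^c)$ with $\psi_\alpha$. The weights may be complex and position-dependent.*

Part (a) implements the fast multipole method [23], whose resemblance to multiscale networks is known [24], followed by repeated squaring. Part (b) shows that the resulting product of width and depth is optimal.

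*Discussion.–* The results of [5] concern the most entangled state that an architecture can produce. Theorems 1–3 concern prescribed states, and they fix the order of the saving that re-use provides for them. For the XX chain, the step from one recurrent layer to two reduces the width exponentially, while any further fixed number of layers can save only a constant factor.

The bounds are asymptotic, and we have not optimized their constants. They refer to the standard basis and the lattice order. The constructions may use large weights, and we make no claim about numerical stability or training. We leave open the optimal recurrent width when $L$ grows with $N$, and whether Theorem 3(a) needs the layers after the last pooling.

---

[1] F. Verstraete and J. I. Cirac, Phys. Rev. B **73**, 094423 (2006).

[2] G. Vidal, Phys. Rev. Lett. **99**, 220405 (2007).

[3] G. Carleo and M. Troyer, Science **355**, 602 (2017).

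[4] M. Hibat-Allah, M. Ganahl, L. E. Hayward, R. G. Melko, and J. Carrasquilla, Phys. Rev. Research **2**, 023358 (2020).

[5] Y. Levine, O. Sharir, N. Cohen, and A. Shashua, "Bridging many-body quantum physics and deep learning via tensor networks," arXiv:1803.09780; journal version, Phys. Rev. Lett. **122**, 065301 (2019).

[6] Y. Levine, O. Sharir, A. Ziv, and A. Shashua, "On the long-term memory of deep recurrent networks," arXiv:1710.09431.

[7] O. Sharir and A. Shashua, "On the expressive power of overlapping architectures of deep learning," ICLR (2018).

[8] P. Calabrese and J. Cardy, J. Stat. Mech. P06002 (2004).

[9] N. Paul, "Bound on entanglement in neural quantum states," Phys. Rev. Lett. **136**, 120403 (2026).

[10] T. Wang, N. Paul, and L. Fu, "Entangling power of neural networks," arXiv:2608.05293.

[11] Y. Lu, S. Bharadwaj, D. Rathore, and D. Luo, "Information-theoretic scaling laws of neural quantum states," arXiv:2603.23468.

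[12] D. Qian and J. Wang, "Memory requirements and learning horizons in autoregressive neural quantum states," arXiv:2612.36616.

[13] I. Glasser, N. Pancotti, M. August, I. D. Rodriguez, and J. I. Cirac, Phys. Rev. X **8**, 011006 (2018).

[14] M. Y. Pei and S. R. Clark, "Compact neural-network quantum state representations of Jastrow and stabilizer states," arXiv:2103.09146.

[15] O. Sharir, A. Shashua, and G. Carleo, Phys. Rev. B **106**, 205136 (2022).

[16] J. I. Cirac and G. Sierra, Phys. Rev. B **81**, 104431 (2010).

[17] F. D. M. Haldane, Phys. Rev. Lett. **60**, 635 (1988); B. S. Shastry, Phys. Rev. Lett. **60**, 639 (1988).

[18] I. Peschel, J. Phys. A **36**, L205 (2003); J. Eisert and M. Cramer, Phys. Rev. A **72**, 042112 (2005).

[19] G. Beylkin and L. Monzón, Appl. Comput. Harmon. Anal. **19**, 17 (2005).

[20] G. M. Crosswhite, A. C. Doherty, and G. Vidal, Phys. Rev. B **78**, 035116 (2008).

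[21] Y. Song, "The cost of long memory: State, context, and stability complexity in sequence models," arXiv:2610.08816.

[22] J. Fröhlich, R. Israel, E. H. Lieb, and B. Simon, Commun. Math. Phys. **62**, 1 (1978).

[23] L. Greengard and V. Rokhlin, J. Comput. Phys. **73**, 325 (1987).

[24] Y. Fan, L. Lin, L. Ying, and L. Zepeda-Núñez, Multiscale Model. Simul. **17**, 1189 (2019).

[25] G. Rabusseau, T. Li, and D. Precup, "Connecting weighted automata and recurrent neural networks through spectral learning," AISTATS (2019).

[26] H. E. Warren, Trans. Amer. Math. Soc. **133**, 167 (1968); P. W. Goldberg and M. R. Jerrum, Machine Learning **18**, 131 (1995).

## SUPPLEMENTARY MATERIAL

We write $\mu=\psi_\alpha^2$ for the Born distribution. For a displacement $d$ on the ring, $|d|$ denotes its distance from $N\mathbb Z$. Euler's product for the sine gives, for $2\le d\le N-2$,

$$\kappa(d):=G(d+1)+G(d-1)-2G(d)=-\sum_{p\in\mathbb Z}\log\big(1-(d+pN)^{-2}\big). \tag{4}$$

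Hence $0<\kappa(d)\le C/|d|^2$ and $\kappa(d)=|d|^{-2}+O(|d|^{-4}+N^{-2})$. We also use $|G'(d)|\le1/|d|$.

### A. Networks without Re-Use

*Proof (of claim 1).* Under the Jordan–Wigner transformation, $\psi_1$ is a Slater determinant of $N/2$ consecutive plane waves. Its correlation matrix $\Gamma$ is a projection, and for odd $d=|i-j|$,

$$|\Gamma_{ij}|=\frac1{N\sin(\pi d/N)}\ge\frac1{\pi d}.$$

Let $\nu_i$ be the eigenvalues of its restriction to one half $A$ of the ring. The squared Schmidt coefficients are the products that take one factor from each pair $\{\nu_i,1-\nu_i\}$ [18]. The largest is therefore at most $\exp(-\sum_i\nu_i(1-\nu_i))$. Exactly $2d$ pairs at distance $d<N/2$ cross the partition, so

$$\sum_i\nu_i(1-\nu_i)=\sum_{i\in A,\,j\notin A}|\Gamma_{ij}|^2\ge\frac2{\pi^2}\sum_{d<N/2,\ d\text{ odd}}\frac1d\ge\frac{\log(N/2)}{\pi^2}.$$

The fidelity of a rank-$\chi$ state is at most the sum of the $\chi$ largest squared Schmidt coefficients. □

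### B. Height Fluctuations

The recurrent construction and both lower bounds rely on the following estimate. Its proof is the Gaussian domination argument of [22], adapted to Eq. (1).

**Claim 2** *For every $\bar H\ge1$,* $\ \mu(\max_t|H_t|>\bar H)\le2N\exp\big(-c(\bar H-1)^2/\log N\big)$.

*Proof.* Define $G(0)$ by $\sum_{d=0}^{N-1}(-1)^dG(d)=0$, and view $G$ as a circulant matrix. It annihilates the staggered vector $((-1)^j)_j$. For $v,\rho\in\mathbb R^N$, put

$$w(v)=\mathbf 1\Big[\sum_jv_j=0\Big]e^{-\beta\langle v,Gv\rangle},\qquad Z(\rho)=\sum_sw(s-\rho).$$

Then $\mu(s)=w(s)/Z(0)$. We first show that $Z(\rho)\le Z(0)$.

For $1\le i\le N/2$, set $u_i=v_i$, $u'_i=-v_{1-i}$ and $\theta_i=\pi(i-\frac12)/N-\pi/4$. The numbers $t_i=\tan\theta_i$ lie in $(-1,1)$, and $\sin(\pi(i+j-1)/N)=\cos\theta_i\cos\theta_j(1-t_it_j)$. Thus

$$G(i+j-1)=f_i+f_j+\sum_{m\ge1}\frac{t_i^mt_j^m}m,\qquad f_i=-\log(\sqrt2\cos\theta_i).$$

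The constraint in $w$ reads $\sum u_i=\sum u'_i$. Under it, the contribution of $f_i+f_j$ splits into a function of $u$ plus the same function of $u'$. For some positive function $\Phi$ we therefore have

$$w(v)=\Phi(u)\Phi(u')\,\mathbf 1\Big[\sum u_i=\sum u'_i\Big]\exp\Big(2\beta\sum_{m\ge1}\frac{\langle t^m,u\rangle\langle t^m,u'\rangle}m\Big).$$

This is a positive semidefinite kernel in $(u,u')$, so Cauchy–Schwarz gives $Z(\rho)^2\le Z(\rho^+)Z(\rho^-)$. In the variables $\eta_j=(-1)^j\rho_j$, the vectors $\rho^\pm$ keep one half of $\eta$ and mirror it onto the other half. By rotation invariance, the same holds for every axis through two opposite bonds.

Now let $\eta$ range over all vectors with entries in a given finite set. Among the maximizers of $Z$, choose one with the fewest bonds across which $\eta$ changes. If such a bond exists, reflect through it. Both reflected vectors are maximizers, and one of them has fewer changes, a contradiction. So the chosen $\eta$ is constant. Its $\rho$ is staggered, and the maximum equals $Z(0)$.

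For $\sum_j\rho_j=0$, the inequality $Z(\rho)\le Z(0)$ becomes

$$\mathbb E_\mu\, e^{2\beta\langle s,G\rho\rangle}\le e^{\beta\langle\rho,G\rho\rangle}. \tag{5}$$

For $d\ne0$ we have $G(d)=\sum_{m\ge1}m^{-1}\cos(2\pi md/N)$. The eigenvalue of $G$ at frequency $x\in\{1/N,\dots,(N-1)/N\}$ is therefore

$$\gamma(x)=\sum_{d\ne0}G(d)(\cos2\pi xd-\cos\pi d)=\frac12\sum_{p\ge0}\Big(\frac1{p+x}+\frac1{p+1-x}-\frac2{p+1/2}\Big)\ge\frac{(1-2x)^2}{2x(1-x)}.$$

The last step keeps only $p=0$, as every term is non-negative by convexity.

Let $g=\frac12(\mathbf 1_{[1,t-1]}+\mathbf 1_{[2,t]})$. Then $|\langle g,s\rangle-H_t|\le1$. Its Fourier transform obeys $|\hat g(x)|\le|\cot\pi x|$, and in particular vanishes at $x=\frac12$. We may thus choose $\rho$ of mean zero such that $2\beta G\rho-\lambda g$ is a constant vector. Eq. (5) then gives

$$\log\mathbb E_\mu\, e^{\lambda\langle g,s\rangle}\le\frac{\lambda^2}{4\beta N}\sum_{x\ne0,1/2}\frac{\cot^2\pi x}{\gamma(x)}\le C\lambda^2\log N .$$

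Chernoff's bound and a union bound over $t$ finish the proof. □

### C. Construction of the Recurrent Network

Call a linear space $V$ of complex functions on finite $\pm1$ words *closed* if, for every $F\in V$ and every letter $\sigma$, the function $w\mapsto F(w\sigma)$ also lies in $V$. Such spaces describe weighted automata, whose relation to multiplicative recurrences is well known [25]. A sum of closed spaces is closed. So is the span of the pairwise products of two closed spaces, and its dimension is at most the product of their dimensions.

Divide the sites into $T=N/4$ consecutive *rounds* of four.

**Claim 3** *Let $V$ be closed of dimension $m$, and let*

$$\phi(s)=\prod_{k=1}^T\prod_{i=1}^4F_{k,i}(s_1\dots s_{4k}),\qquad F_{k,i}\in V.$$

*Suppose the quadruples $(F_{k,i})_{i\le4}$ have period $P$ in $k$ outside the last $P'$ rounds, where $P,P'\ge1$ and $P+P'\le T$. Then an RAC of depth 2 and width $O(m+P+P')$ with real shared weights computes $\mathrm{Re}\,\phi$.*

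*Proof.* Let $\mathbf f(w)$ list a basis of $V$, so that $\mathbf f(w\sigma)=A_\sigma\mathbf f(w)$ for some matrices $A_\pm$. The first layer has two blocks $(\mathbf h_+,\mathbf h_-)$, initialized to $(\mathbf f(\emptyset),0)$. Its hidden matrix places $A_\sigma(\mathbf h_++\mathbf h_-)$ in block $\sigma$, and its input matrix outputs the indicator of block $s_t$. At time $t$, block $\sigma$ then equals $\mathbf 1[s_t=\sigma]\mathbf f(s_1\dots s_t)$. Consequently, $\mathbf 1[s_t=\sigma]F(s_1\dots s_tv)$ is a linear function of $\mathbf h^1_t$ for every $F\in V$ and every fixed word $v$.

For the second layer, form a directed cycle whose $P$ nodes carry the periodic quadruples. At the node of round $T-P'$, attach a directed path carrying the last $P'$ quadruples. Exactly one walk of $T$ nodes leads from the node of round 1 to the end of the path, and it lists the quadruples in order.

Replace each node, with quadruple $(F_1,\dots,F_4)$, by 16 parallel chains of four channels, one chain for each $v\in\{\pm1\}^4$. The input to the $i$th channel of chain $v$ is the linear function

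$$\mathbf 1[s_t=v_i]\,F_i(s_1\dots s_tv_{i+1}\dots v_4).$$

Join the last channels of each node to the first channels of its successors. Add a source channel that feeds the node of round 1. It has initial value 1, and all other channels start at 0. Let $W^{\mathrm H,2}$ sum over incoming edges, and let $W^{\mathrm O}$ sum the last channels of the final node. The output is a sum over walks of products of inputs. In each round only the chain that matches the actual spins contributes, so the output is $\phi$.

Finally, a product of two complex linear forms is a linear combination of the four products of their real and imaginary parts. Replacing each channel by four makes all weights real. □

*Proof (of theorem 1).* By claim 2, we may choose $\bar H=\lceil C_0\log N\rceil$ so that the set $\Omega$ of neutral configurations with $\max_t|H_t|\le\bar H$ has $\mu(\Omega)\ge1-1/N$. Let $\ell=4\lceil C_1\bar H^2\rceil$, where $C_1$ is fixed below.

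*Splitting the interaction.* Put $G_1(d)=G(\max\{|d|,\ell\})$ for all $d$, and $G_0=G-G_1$ for $d\neq0$. Thus $G_0$ vanishes for $|d|\ge\ell$. For neutral $s$ the heights are periodic, and two summations by parts give

$$-\beta\sum_{i<j}G_1(j-i)s_is_j=\text{const}+\sum_{1\le j\le t\le N}J(t-j)H_tH_j, \tag{6}$$

where $J(d)=\beta\,(G_1(d+1)+G_1(d-1)-2G_1(d))$. This kernel vanishes for $|d|<\ell$, is $O(1/\ell)$ at $|d|=\ell$, and equals $\beta\kappa(d)$ beyond. Hence $\sum_d|J(d)|\le C/\ell$.

*A short recurrence for the kernel.* Say that a sequence has *order* $m$ if it has the form $\mathbf a^\top A^d\mathbf b$ with $A$ an $m\times m$ matrix. Orders add when sequences are added. We construct $\tilde J$ of order $O(\log^2N)$ with $|\tilde J(d)-J(d)|\le N^{-5}$ for $0\le d<N$.

For $x>1$,

$$-\log(1-x^{-2})=\int_0^\infty e^{-ux}(2\cosh u-2)\,\frac{du}u .$$

So Eq. (4) gives $\kappa(d)=g(d-2)+g(N-2-d)$, where $g(x)=\int e^{-ux}\,d\nu(u)$ for a positive measure $\nu$ of mass at most $\kappa(2)\le C$.

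Let $1\le x\le N$. The range $u>N$ contributes $O(e^{-N})$ to $g(x)$. Cover the rest by $[0,1/N]$ and $O(\log N)$ consecutive intervals $[v,2v]$. On each, replace $e^{-ux}$ by the first $p$ terms of its Taylor series in $u$ about the midpoint. On $[v,2v]$ the error is at most $e^{-vx}(vx/2)^p/p!\le2^{-p}$, and on $[0,1/N]$ it is also at most $2^{-p}$. After integration, each interval contributes an exponential in $x$ times a polynomial of degree below $p$. This has order $p$ in $d$ under either substitution for $x$. Taking $p=\lceil6\log_2N\rceil$ handles $\ell<d<N-\ell$.

To correct the values at $0\le d\le\ell$, add a finitely supported sequence, of order $\ell+1$. To correct those at $N-\ell\le d<N$, add the sequence that takes the required values there and satisfies $e(d+\ell)=\lambda e(d)$. It has order $\ell$, and its values at $d<N-\ell$ tend to zero as $\lambda\to\infty$. A large $\lambda$ completes the construction of $\tilde J$.

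Define

$$\xi_t=H_t\sum_{j\le t}\tilde J(t-j)H_j,$$

with $\xi_t=0$ for $t\le0$. Then $\sum_t\xi_t$ differs from the sum in Eq. (6) by at most $1/N$. On $\Omega$ we have $|H_t|\le\min\{\bar H,N-t\}$ and $|\xi_t|\le C|H_t|\bar H/\ell$. For $C_1$ large enough, this yields

$$|\xi_t|\le\min\Big\{\frac1{120},\ \frac{C(N-t)}{\log N}\Big\}\quad\text{on }\Omega. \tag{7}$$

We now specify the four factors of each round. Each type lies in a closed space of dimension $O(\log^2N)$, and unspecified factors equal 1. Note that the functions of the last four letters form a closed space of bounded dimension.

*Factor 1: nearby pairs.* This is $\exp(-\beta\sum G_0(j-i)s_is_j)$, summed over $j$ in the current round and $i\ge1$ with $0<j-i<\ell$. For each value of the last four letters, it is a constant times $\exp(\sum_{e\ge0}f_es_{t-e})$. Here $t$ is the current time, $f$ is supported on $e\le\ell+3$, and missing letters count as zero. Appending a letter turns this function into a multiple of the one with $f$ shifted by one place. The shifts span a closed space of dimension $O(\ell)$.

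*Factor 2: pairs that wrap around the ring.* This is the same expression for $j-i>N-\ell$, and it occurs only in the last $\ell/4$ rounds. Suppose the round ends at site $N-m$, where $0\le m<\ell$. For each value of the last four letters, the factor is $\exp(\sum_{i\ge1}f(m+i)s_i)$, where $f$ does not depend on $m$ and vanishes from $\ell$ onward.

Use registers $0,\dots,2\ell-1$, with the first $\ell$ initialized to 1 and the others to 0. On reading $\sigma$, the content of register $a<2\ell-1$ is multiplied by $e^{f(a+1)\sigma}$ and moved to register $a+1$, while that of register $2\ell-1$ is moved to register $\ell$. Contents arriving at the same register are added. This update is linear, so the registers span a closed space. The $\ell$ non-zero contents never meet, since their positions are distinct modulo $\ell$. At time $N-m$, the one that started in register $m$ is the required factor, and its position does not depend on $s$.

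*Factor 3: the height constraint.* In the last round we use $\mathbf 1_\Omega$. For $|a|\le\bar H$, consider the indicator that the current height is $a$ and that no height so far has left $[-\bar H,\bar H]$. These indicators span a closed space, and $a=0$ gives the required factor.

*Factor 4: the long-range part.* Write $\tilde J(d)=\mathbf a^\top A^d\mathbf b$ and $\mathbf u_t=A\mathbf u_{t-1}+\mathbf bH_t$, with $\mathbf u_0=0$. Then $\xi_t=H_t\,\mathbf a^\top\mathbf u_t$. The span of $1$ and $H_t$ is closed, and it remains closed when the entries of $\mathbf u_t$ are adjoined. Hence $\xi_t$ lies in a closed space of dimension $O(\log^2N)$. Let $B$ be the least power of two with $B\ge\log_2N$. Adjoining $\xi_{t-1},\dots,\xi_{t-8B}$ keeps the space closed.

Partition the rounds into consecutive groups whose lengths, counted from the end of the chain, are $1,2,4,\dots,B,B,B,\dots$. The earliest group may extend to non-positive times. Let $X_I$ be the sum of $\xi_t$ over the sites of group $I$. Factor the Taylor polynomial of the exponential as

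$$E_b(x)=\sum_{i=0}^b\frac{x^i}{i!}=\prod_{i=1}^b\Big(1-\frac x{z_{b,i}}\Big).$$

If the group after $I$ has $b$ rounds, its $i$th round uses the factor $1-X_I/z_{b,i}$, so that this group contributes $E_b(X_I)$. In the earliest group the same rule gives factors equal to 1. The rule has period $B$ outside the last $B$ rounds.

*The error.* Fix $s\in\Omega$ and a group $I$ followed by one of length $b$. Let $\eta$ be the maximum of $|\xi_t|$ on $I$. Since $I$ has at most $2b$ rounds, $|X_I|\le8b\eta$. Using $\eta\le1/120$,

$$\big|E_b(X_I)e^{-X_I}-1\big|\le\frac{e^{2|X_I|}|X_I|^{b+1}}{(b+1)!}\le(30\eta)^{b+1}\le30\,\eta\,4^{-b}.$$

The groups with $b=B$ contribute at most $N4^{-B}\le1/N$ in total. Each $b<B$ occurs at most once, and the corresponding group lies within $16b$ sites of the end, so $\eta\le Cb/\log N$ by Eq. (7). These groups contribute $O(1/\log N)$ in total. The last group is never exponentiated, but its $X_I$ is $O(1/\log N)$, again by Eq. (7).

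The product of all factors is therefore real and, up to a constant, equal to

$$\psi_\alpha(s)\,\mathbf 1_\Omega(s)\,\big(1+O(1/\log N)\big),$$

uniformly in $s$. The squared distance of this vector from $\psi_\alpha$ is $O(1/\log^2N)$, and this bounds $1-\mathcal F$. Claim 3 applies with $P=B$ and $m,P'=O(\log^2N)$. The Haldane–Shastry sign can be included in factor 1. □

### D. Construction of the Convolutional Network

*Proof (of theorem 3a).* After $l$ poolings there are $M=N/2^l$ units. Associate unit $j$ with the block $B_j=\{(j-1)2^l+1,\dots,j2^l\}$. Say that a unit *holds* a quantity if that quantity is a linear combination of its channels, with coefficients independent of $j$. Let $p=4\log_2N$.

We maintain that unit $j$ holds the constant 1, the moments $\sum_{i=1}^{2^l}i^as_{(j-1)2^l+i}$ for $0\le a<p$, and a number $E_j$. The sum $\sum_jE_j$ accounts for the term $-\beta G(i'-i)s_is_{i'}$ of every pair of sites lying in equal or adjacent blocks, with error $O(2^{-p})$ per pair.

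For $l=1$, unit $j$ sees $s_{2j-1},\dots,s_{2j+2}$. With 16 channels it can hold every function of these spins, which establishes the invariant.

For the inductive step, the convolution copies the quantities held by three consecutive units, using the constant 1 for its other two factors. The next pooled unit can then hold any linear function of the quantities of units $2j-1$ and $2j$. This supplies the new moments and $E_{2j-1}+E_{2j}$. With $2p$ more channels, it can also hold any one bilinear form between the moments of $B_{2j-1},B_{2j}$ and those of $B_{2j+1},B_{2j+2}$.

If $M\ge8$, the new pairs to be accounted for are exactly those in

$$B_{2j-1}\times B_{2j+1},\qquad B_{2j}\times B_{2j+2},\qquad B_{2j-1}\times B_{2j+2}.$$

If $M=4$, we use only the first two products, each with weight $\frac12$. If $M=2$, no pairs remain.

Within each product, the displacement $d$ satisfies $|d-d_0|<2^l$ for some $d_0\in[2^{l+1},N/2]$. Since $G''(d)=\sum_{q\in\mathbb Z}(d+qN)^{-2}$, the $a$th Taylor coefficient of $G$ at $d_0$ is $O(d_0^{-a})$, uniformly for $a\ge2$. So $G$ is within $O(2^{-p})$ of a polynomial of degree below $p$ on this range. With that polynomial in place of $G$, the new terms form a bilinear form in the moments. This maintains the invariant at width $O(p)$.

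The last unit holds 1, $H_N$, and a number $E$ within $O(N^{-2})$ of the exponent in Eq. (1). Note that $|E|\le N^3/4$. A convolution on a single unit multiplies three of its linear forms, so one more layer gives $Y=E-N^3H_N^2$. As $|Y|\le2N^5$, a further $12\log_2N$ squarings give

$$(1+Y/N^{12})^{N^{12}}=e^Y\big(1+O(N^{-2})\big).$$

Neutral configurations thus receive their amplitudes with relative error $O(N^{-2})$, and they have $Y\ge-N^3/4$. All others have $Y\le-3N^3$, so their total relative weight is at most $e^{-N^3}$. Hence $1-\mathcal F=O(N^{-4})$. One additional channel can carry the Haldane–Shastry sign to a final multiplication. □

### E. Lower Bounds

We use the following form of Warren's theorem [26]: $m$ real polynomials of degree at most $\delta$ in $v\le m$ variables realize at most $(8e\delta m/v)^v$ sign patterns in $\{-,0,+\}^m$.

Set $n=\lfloor N^{1/100}\rfloor$, $\tau=\pi^2/\log n$ and $a_i=n^9e^{\tau i}$. Fix an integer $1\le k\le(\log n)^2/\pi^2$, so that $n^9\le a_i\le n^{10}$ for $1\le i\le k$. Place cuts at the sites $t_w=wn^{50}$, for $1\le w\le n^{50}/2$. The *window* of cut $w$ consists of $k$ left cells and $k$ right cells,

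$$\big[t_w-\lceil a_i\rceil-2n^3,\ t_w-\lceil a_i\rceil\big)\qquad\text{and}\qquad\big(t_w+\lceil a_i\rceil,\ t_w+\lceil a_i\rceil+2n^3\big].$$

All these cells are disjoint.

Say that $\phi$ has a *$(D,\Delta)$ bottleneck*, where $D,\Delta\ge1$, if the following holds for every $w$. Fix arbitrarily the spins at sites up to $t_w$ that lie outside the left cells of window $w$. Let $x$ denote the spins in those cells, and $z$ the spins after $t_w$. Then $\phi=P_z(\mathbf h(x))$, where $\mathbf h$ is an arbitrary map into $\mathbb C^D$ and each $P_z$ is a polynomial of degree at most $\Delta$.

**Claim 4** *If $\phi\neq0$ has a $(D,\Delta)$ bottleneck and $D\log(N\Delta)\le10^{-3}k\log N$, then $\mathcal F\le\exp(-N^c)$.*

*Proof.* Let $q$ be the Born distribution of $\phi$, and write $\mathrm{Aff}(p,q)=\sum\sqrt{pq}$ for the affinity of two distributions. Since $\sqrt{\mathcal F}\le\mathrm{Aff}(\mu,q)$, signs play no role.

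*Step 1: restriction to cubes.* Let $\bar H=\lceil n^\delta\rceil$, where $\delta\in(0,\frac12)$ depends on $\alpha$ and is fixed in step 2. Let $\Omega$ be the set of neutral configurations with $\max_t|H_t|\le\bar H$. By claim 2, $\mu(\Omega)\ge1-\exp(-N^c)$. On $\Omega$, the spins of any arc sum to at most $2\bar H$ in absolute value. Among any $2\bar H$ consecutive bonds, at least one therefore joins opposite spins. Call such a bond *active*.

Divide every cell into $n^2$ segments of $2n$ sites. In each segment, independently mark one of the first $2\bar H$ bonds uniformly at random. Marked bonds are at least $n$ apart. For $s\in\Omega$, the expected number of active marked bonds in a cell is at least $n^2/(2\bar H)\ge2n$. By Chernoff's bound, there are fewer than $n$ with probability at most $e^{-n/4}$. Taking a union bound over cells and averaging over $s$, we can fix the marks so that

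$$\Omega'=\{s\in\Omega:\text{ every cell has at least }n\text{ active marked bonds}\}$$

has $\mu(\Omega')\ge1-\exp(-N^c)$.

For $s\in\Omega'$, define its *dipoles* to be the first $n$ active marked bonds of each left cell and the first one of each right cell. Exchanging the two spins of a dipole does not change which marked bonds are active. The sets of configurations reachable by such exchanges are therefore pairwise disjoint cubes $\mathcal C$, which cover $\Omega'$. Write $\mu_{\mathcal C}$ and $q_{\mathcal C}$ for the conditional distributions, omitting cubes with $q(\mathcal C)=0$. Cauchy–Schwarz gives

$$\mathrm{Aff}(\mu,q)\le\sqrt{1-\mu(\Omega')}+\max_{\mathcal C}\mathrm{Aff}(\mu_{\mathcal C},q_{\mathcal C}). \tag{8}$$

*Step 2: the distribution on a cube.* Fix $\mathcal C$. Let $\sigma_u$ be the left spin of dipole $u$, and let $d_{uv}$ be the distance between dipoles $u$ and $v$. Eq. (1) gives

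$$\mu_{\mathcal C}(\sigma)\propto\exp\Big(\sum_ub_u\sigma_u+\sum_{u<v}g_{uv}\sigma_u\sigma_v\Big),\qquad g_{uv}=2\beta\kappa(d_{uv}).$$

The spacing of the marks implies $\sum_vg_{uv}\le C/n^2$ for every $u$.

To bound $b_u$, take $s\in\mathcal C\cap\Omega$. Exchanging a dipole at sites $j,j+1$ changes $\log\mu$ by

$$\pm4\beta\sum_{e=2}^{N-1}\big(G(e)-G(e-1)\big)s_{j+e}.$$

The coefficients are $O(1/|e|)$, and they are monotone in $e$ because $\kappa>0$. The terms with $|e|\le\bar H$ contribute $O(\log\bar H)$. The others contribute $O(1)$ by summation by parts, since sums over arcs are at most $2\bar H$. For $\delta$ small enough, we conclude that $|b_u|\le\frac1{10}\log n$. Thus each dipole takes either value with conditional probability at least $n^{-1/4}$, given all the others. This remains true if any of the couplings are deleted.

Each window has at most $n^2$ dipoles, and windows $w,w'$ are at least $n^{50}|w-w'|/2$ apart. The couplings between different windows therefore sum to at most $Cn^{50}\cdot n^4\cdot n^{-100}\le1$. Deleting them gives a product distribution $\bigotimes_wp_w$ with $\mu_{\mathcal C}\le e^2\bigotimes_wp_w$. Summing over the windows from last to first yields

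$$\mathrm{Aff}(\mu_{\mathcal C},q_{\mathcal C})\le e\prod_w\max\mathrm{Aff}(p_w,q_w). \tag{9}$$

Here $q_w$ is the distribution of window $w$ under $q_{\mathcal C}$ given the earlier windows, and the maximum is over their values of positive probability.

We will show that always $\|p_w-q_w\|_1>\varepsilon:=n^{-24}$. Each factor in Eq. (9) is then at most $(1-\varepsilon^2/4)^{1/2}$. There are $\lfloor n^{50}/2\rfloor$ factors, so their product is $e^{-\Omega(n^2)}$, and the claim follows from Eq. (8).

*Step 3: an accurate network determines the fields.* Fix $w$ and the earlier windows, and suppose that $\|p_w-q_w\|_1\le\varepsilon$. Let $x$ denote the left dipoles and $y\in\{\pm1\}^k$ the right dipoles. Summing $|P_z|^2$ over the later windows shows that

$$q_w(x,y)=Q_y(\mathbf h(x)),$$

where each $Q_y$ is a real polynomial of degree at most $2\Delta$ in $2D$ real variables. Call $x$ *good* if

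$$\sum_y\Big|p_w(y|x)-\frac{q_w(x,y)}{p_w(x)}\Big|\le2\varepsilon.$$

By Markov's inequality, the good $x$ have $p_w$-probability at least $\frac12$.

For a right dipole $j$, define

$$U_j(x)=b_j+\sum_{u\text{ left}}g_{uj}x_u,\qquad T_j^\pm(y)=\mathbf 1[y_j=\pm1]\exp\Big(\mp\sum_{j'\ne j}g_{jj'}y_{j'}\Big).$$

The functions $T_j^\pm$ are bounded by $e$. Their expectations under $p_w(\cdot|x)$ are at least $n^{-1/4}/e$, and the ratio of these expectations is exactly $e^{2U_j(x)}$. Put $A_j^\pm=\sum_yT_j^\pm(y)Q_y$. For good $x$, both polynomials are positive at $\mathbf h(x)$, and

$$\frac12\log\frac{A_j^+(\mathbf h(x))}{A_j^-(\mathbf h(x))}=U_j(x)+O(\varepsilon n^{1/4}).$$

Consider the polynomials $A_j^+-e^{2\theta}A_j^-$, for $j\le k$ and $\theta\in n^{-23}\mathbb Z\cap[-\log n,\log n]$. There are fewer than $N$ of them, and $2D\le N$. After padding the list to $N$ polynomials, Warren's theorem bounds the number of their sign patterns by $(16eN\Delta)^{2D}$. If two good points $x,x'$ give the same pattern, then

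$$|U_j(x)-U_j(x')|\le2n^{-23}\quad\text{for all }j. \tag{10}$$

*Step 4: the fields determine the cell sums.* Let $X_i$ be the sum of the dipoles in the $i$th left cell. A dipole in that cell is at distance $a_i+a_j+O(n^3)$ from the $j$th right dipole. By Eq. (4),

$$U_j(x)=b_j+2\beta\sum_iM_{ji}X_i+O(kn^{-23}),\qquad M_{ij}=\frac1{(a_i+a_j)^2}=\frac{\operatorname{sech}^2(\tau(i-j)/2)}{4a_ia_j}.$$

The Fourier transform of $\operatorname{sech}^2(t/2)$ is $4\pi\omega/\sinh(\pi\omega)\ge4e^{-\pi|\omega|}$. By Poisson summation, the symbol of the Toeplitz matrix $\operatorname{sech}^2(\tau(i-j)/2)$ is everywhere at least $(4/\tau)e^{-\pi^2/\tau}\ge4/n$. Since $a_i\le n^{10}$, the least eigenvalue of $M$ is at least $n^{-21}$.

Eq. (10) now gives $\|X-X'\|_2\le Ck^{3/2}n^{-2}<1$. These are integer vectors, so $X=X'$. Hence $X$ takes at most $(16eN\Delta)^{2D}$ values on good points.

*Step 5: the cell sums take many values.* Under $p_w$, condition on all dipoles outside the $i$th left cell. The couplings inside that cell sum to at most 1. Its distribution is therefore within a constant factor of that of $n$ independent signs, each taking either value with probability at least $n^{-1/4}$.

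For such signs, the characteristic function of the number of plus signs has modulus at most $\exp(-cn^{3/4}\omega^2)$ on $[-\pi,\pi]$. By Fourier inversion, each value of $X_i$ has conditional probability at most $Cn^{-3/8}\le n^{-1/3}$. By the chain rule, each value of the vector $X$ has probability at most $n^{-k/3}$.

Combining steps 3–5 with the hypothesis of the claim,

$$\frac12\le(16eN\Delta)^{2D}\,n^{-k/3}\le\exp\Big(\Big(\frac1{500}-\frac1{300}+o(1)\Big)k\log N\Big).$$

This is false for large $N$. □

*Proof (of theorem 2).* Take $k=\lfloor(\log n)^2/\pi^2\rfloor$, and let $\mathbf h(x)$ list the hidden states of all layers at time $t_w$, so that $D=LR$. Fix the later spins, and let $\Delta(l,t)$ be the degree in $\mathbf h$ of layer $l$ after $t$ more steps. Eq. (2) gives $\Delta(1,t)\le1$, $\Delta(l,0)=1$, and

$$\Delta(l,t)\le\Delta(l,t-1)+\Delta(l-1,t),$$

also when the weights depend on the site. By induction, $\Delta(l,t)\le(t+1)^{l-1}$. The network thus has an $(LR,N^{L-1})$ bottleneck, and claim 4 applies whenever $L^2R\le10^{-3}k$. □

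*Proof (of theorem 3b).* Take $k=\lfloor(\log n)/\pi^2\rfloor$. The left cells of window $w$ then lie in $I=[t_w-3n^9,\,t_w-n^9]$. Let $l$ be the largest integer with $K2^l\le n^9$.

After $l$ poolings, each unit depends on an interval of at most $K2^l$ sites, and consecutive intervals start $2^l>n^9/(2K)$ sites apart. At most $8K$ of these intervals meet $I$, and those that do lie inside $[1,t_w]$. Let $\mathbf h(x)$ list the channels of the corresponding units. The other units of this layer do not depend on $x$.

Each later layer multiplies the degree in $\mathbf h$ by at most $2K$, so the network has an $(8Kr,(2K)^\Lambda)$ bottleneck. Since $\Lambda\ge\log_2N$, we have $D\log(N\Delta)\le Cr\Lambda$. Claim 4 therefore applies whenever $r\Lambda\le c\log^2N$. □
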